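\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\Var{\operatorname{Var}}
\def\V{{\bf V}}\def\A{{\bf A}}\def\va{{\bf a}}\def\ve{{\bf e}}
\def\cV{\mathcal{V}}\def\cU{\mathcal{U}}\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent{\sc proof.}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Monte Carlo with least-squares: Central limit theorems\\ with a basis proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo with least-squares (MCLS) fits $n+1$ basis functions to $N$ independent samples and integrates the fit. Nakatsukasa showed that for fixed $n$ its error is asymptotically normal, with variance equal to the squared approximation error divided by $N$. Portier and Segers extended this to $n=o(\sqrt N)$. We treat the whole range $n\le N/C_0$, where $C_0$ depends only on the dimension. For trigonometric polynomials we prove that MCLS is unbiased and asymptotically normal, and that the variance formula is correct up to a factor $1+O(n/N)$. This factor is sharp, and the original limit theorem extends exactly as far as $n=o(N)$. For algebraic polynomials with optimally weighted sampling we prove corresponding limit theorems about the mean of the estimator. No logarithmic oversampling is needed, although without it the least-squares matrix can be ill-conditioned.
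\end{abstract}

\section{Introduction}
The problem considered here is to estimate
\[
I=\int_\Omega f(x)\,dx,\qquad \Omega=[0,1]^d,
\]
from the values of $f\in L_2(\Omega)$ at $N$ independent random points. Let $\phi_0\equiv1,\phi_1,\dots,\phi_n$ be an orthonormal basis of a space $\cV$. Nakatsukasa's method MCLS~\cite{Nak} draws $x_1,\dots,x_N$ from a density $1/w$, finds the $p\in\cV$ minimizing $\sum_iw(x_i)(f(x_i)-p(x_i))^2$, and returns $\hat I_N=\int_\Omega p$. Let $g$ be $f$ minus its orthogonal projection onto $\cV$. The main theorem of~\cite{Nak} (Theorem~3.1 for $w=1$, Theorem~5.1 for weighted sampling) says that, \emph{for fixed $n$},
\begin{equation}\label{eq:old}
\frac{\sqrt N(\hat I_N-I)}{\|\sqrt w g\|_2}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
The reason is that the error is close to the plain average
\[
S_N=\frac1N\sum_{i=1}^Nw(x_i)g(x_i).
\]

The method beats the rate $N^{-1/2}$ only if $n$ grows with $N$. Its adaptive version MCLSA is run in~\cite{Nak} with $n$ up to $N/10$, where \eqref{eq:old} gives no information. For this regime \cite[\S5.4]{Nak} suggests heuristically that the mean squared error is at most about $\kappa_2(\V)^4\|\sqrt wg\|_2^2/N$, where $\V$ is the weighted Vandermonde matrix, and poses a rigorous and tight bound as an open problem.

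Two later results are closest to this question. Portier and Segers~\cite{PS} proved \eqref{eq:old} for $w=1$ under a leverage condition that forces $n=o(\sqrt N)$. Migliorati and Nobile~\cite{MN} allow $n$ up to a multiple of $N/\log N$, but their error bound is of order $\sqrt{n/N}\|g\|_2$, larger than \eqref{eq:old} predicts by $\sqrt n$. Both analyses require $\V$ to be well conditioned.

We work under the sole size restriction $N\ge C_0n$. This is impossible for arbitrary bases: for piecewise constants on equal cells, $\V$ is singular with probability tending to one when $n\to\infty$ and $N=O(n)$. We consider the following two families, with degree $k\ge1$.
\begin{itemize}
\item[(F)] Fourier: $\cV$ consists of the real trigonometric polynomials with frequencies $\gamma\in\mathbb Z^d$, $\|\gamma\|_1\le k$, and $w=1$. The integrand need not be periodic.
\item[(L)] Legendre: $\cV$ consists of the polynomials of total degree at most $k$, and $w=(n+1)/\sum_j\phi_j^2$ is the optimal weight of~\cite{CM}. This is the algorithm MCLSA of~\cite[\S5]{Nak}.
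\end{itemize}
The estimator is not modified in any way. Our results are as follows.
\begin{enumerate}
\item In case (F), for every $f\in L_2$, we have $\E\hat I_N=I$ and
\[
\E|\hat I_N-I|^2=\Big(1+O\big(\tfrac nN\big)\Big)\frac{\|g\|_2^2}{N},
\]
and \eqref{eq:old} holds for $n=o(N)$ under the Lindeberg condition (Theorem~\ref{thm:F}). Neither the factor nor the range can be improved (Proposition~\ref{prop:sharp}). As $w=1$ is the optimal weight for (F), this settles the open problem for these bases.
\item In case (L), \eqref{eq:old} holds for $n=o(N)$ with $\E\hat I_N$ in place of $I$, if $\|g\|_4=O(\|g\|_2)$ (Theorem~\ref{thm:L}).
\item In both cases, under the same moment condition, $\hat I_N$ remains asymptotically normal when $n$ is proportional to $N$ (Theorem~\ref{thm:prop}).
\end{enumerate}

Section~\ref{sec:rule} describes how the MCLS rule reacts to additional points. Section~\ref{sec:stab} proves the stability estimate that replaces a bound on $\kappa_2(\V)$. Sections~\ref{sec:F} and~\ref{sec:L} contain the theorems, and Sections~\ref{sec:rel} and~\ref{sec:disc} discuss related work and limitations. The polynomial inequalities are proved in Appendix~\ref{app}.

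{\em Notation.} We put $\eps=n/N$. Constants $C,c>0$, and those implied by $\asymp$, depend only on $d$; thus $n\asymp k^d$. We always assume that $N/n$ exceeds a threshold depending only on $d$. The threshold is raised finitely many times, which does not affect the other constants, and $C_0$ is its final value. The sampling distribution is $\nu$, and $\|\cdot\|_q$ and $\|\cdot\|_{q,\nu}$ are the norms of $L_q(\Omega)$ and $L_q(\nu)$. In limit statements $f$ and $k$ may depend on $N$, and $g\ne0$.

\section{MCLS as a quadrature rule}\label{sec:rule}
\subsection{A common setting}
Let $\cU=\sqrt w\,\cV$ and $\va(x)=\sqrt{w(x)}[\phi_0(x),\dots,\phi_n(x)]^T$. The entries of $\va$ form an orthonormal basis of $\cU$ in $L_2(\nu)$. The function $y=\sqrt wg$ is orthogonal to $\cU$, and $\|y\|_{2,\nu}=\|g\|_2$.

In case (L) we substitute $(1+\cos2\pi\theta_j)/2$ for the $j$th coordinate, choosing the sign of $\theta_j$ at random. This does not change the estimator. In both cases the sample points then lie on the torus $\mathbb R^d/\mathbb Z^d$, whose distance we write as $|x-z|$, and $\cV$ consists of trigonometric polynomials of degree at most $k$ in each variable. The next lemma is proved in Appendix~\ref{app:set}.

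\begin{lemma}\label{lem:set}
In both cases:
\begin{enumerate}
\item[(a)] $w\le C$ and $w(x)\le C(1+k|x-z|)^dw(z)$.
\item[(b)] $\nu$ has density at most $C$, and for $m\ge1$ each axis-parallel cube of side $1/(mk)$ has measure at least $cm^{-2d}k^{-d}$.
\item[(c)] The orthogonal projection $P$ onto $\cU$ has norm at most $C$ on $L_q(\nu)$ for $2\le q\le48$.
\end{enumerate}
\end{lemma}

\subsection{Adding and removing sample points}
For a finite list $X$ of points, $X\cup Y$ and $X+z$ denote longer lists, and $X^i$ is $X$ without $x_i$. Put
\[
\A_X=\sum_{z\in X}\va(z)\va(z)^T,\qquad H_X(x,z)=\va(x)^T\A_X^{-1}\va(z),\qquad h_X(x)=H_X(x,x).
\]
The inverse exists almost surely for more than $n$ random points, because nonzero elements of $\cV$ vanish only on null sets. The \emph{leverage} $h_X(x)$ is the maximum of $v(x)^2/\sum_{z\in X}v(z)^2$ over $0\ne v\in\cU$, so it decreases when points are added. Also $H_X(x,z)^2\le h_X(x)h_X(z)$ and $\sum_{z\in X}H_X(x,z)^2=h_X(x)$.

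For a function $\chi=\ve^T\va\in\cU$ and a function $y\perp\cU$, define
\[
\lambda_X(x)=\ve^T\A_X^{-1}\va(x)=\int H_X(x,z)\chi(z)\,d\nu(z),\qquad
r_X(x)=y(x)-\sum_{z\in X}H_X(x,z)y(z),
\]
and $T_X=\sum_{z\in X}\lambda_X(z)y(z)$. For $\chi=\sqrt w$ and $y=\sqrt wg$, the function $\lambda_X$ gives the quadrature weights, $r_X$ is the weighted residual, and $T_X=\hat I_N-I$. Weights and residuals obey the same update formula.

\begin{lemma}\label{lem:upd}
For $U=\lambda$ and for $U=r$,
\begin{equation}\label{eq:upd}
U_X(x)=U_{X\cup Y}(x)+\sum_{z\in Y}H_X(x,z)U_{X\cup Y}(z).
\end{equation}
For a single point $z$, with $\beta=1+h_X(z)$,
\begin{align*}
U_X(z)&=\beta U_{X+z}(z),& U_X(x)&=U_{X+z}(x)+H_{X+z}(x,z)U_X(z),\\
T_{X+z}-T_X&=\lambda_{X+z}(z)r_X(z),& h_X(x)&=h_{X+z}(x)+\beta H_{X+z}(x,z)^2 .
\end{align*}
\end{lemma}
\begin{proof}
The identity $\A_X^{-1}-\A_{X\cup Y}^{-1}=\A_X^{-1}\A_Y\A_{X\cup Y}^{-1}$ gives \eqref{eq:upd} for $\lambda$. It also gives $\A_X^{-1}\va(z)=\beta\A_{X+z}^{-1}\va(z)$ and the formula for $h$. By the normal equations, the coefficient vector of the fit to $y$ increases by $\A_X^{-1}\sum_{z\in Y}\va(z)r_{X\cup Y}(z)$ when $Y$ is added. This gives \eqref{eq:upd} for $r$. The other formulas follow on taking $Y=(z)$.
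\end{proof}

\section{Stability of MCLS without good conditioning}\label{sec:stab}
When $N=O(n)$ the sample has gaps, and near a gap the weights and residuals are amplified. The amplification is at most exponential in the width of the gap, whereas the probability of the gap decays exponentially at a rate proportional to $N/n$. We show in this section that the second effect dominates.

\subsection{Leverage near a gap}
Divide the torus into \emph{cells} of side $1/(mk)$, where $m$ is an integer. A \emph{block} of size $\ell=\ell(Q)\le mk$ is a cube $Q$ made of $\ell^d$ cells; the block of size $mk$ is the torus. Given an integer $b\ge1$, a cell is \emph{sparse} if it contains fewer than $b$ points of $X$. A block is \emph{bad} if more than half of its cells are sparse. Set
\[
\rho(x,Q)=\sqrt{k\operatorname{dist}(x,Q)},\qquad t_X(x)=\max\Big\{0,\ \max_{Q\text{ bad}}\big(\ell(Q)-\rho(x,Q)\big)\Big\}.
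\]
Then $t_X(z)\le t_X(x)+\sqrt{k|x-z|}$. The following bounds are proved in Appendices~\ref{app:loc} and~\ref{app:crude}.

\begin{lemma}\label{lem:loc}
There is $m=m(d)$ such that $h_X(x)\le Cb^{-1}e^{4t_X(x)}$ for all $x$, whenever the torus is not bad.
\end{lemma}

\begin{lemma}\label{lem:crude}
For $N$ independent points, $h_X^*=\sup_xh_X(x)$ satisfies $\E(1+h_X^*)^{192}\le e^{Ck}$.
\end{lemma}

We fix this $m$ and take $b=\lfloor N\nu_{\min}/8\rfloor$, where $\nu_{\min}$ is the smallest measure of a cell. By Lemma~\ref{lem:set}(b), $b\asymp1/\eps$.

\subsection{Filling the gaps}
We have to bound the product of the leverage and a power of the weight or residual. H\"older's inequality would introduce a higher moment, and the resulting recursion would not close. Instead we fill the relevant gap with new points and compare with a larger sample.

Fix $q\in[2,48]$ and normalize $\|\chi\|_{q,\nu}=\|y\|_{q,\nu}=1$. Let $\Theta_X$ be one of the three functions $(\#X)|\lambda_X|$, $|r_X|$ and $1$. For $N$ independent points $X=(x_1,\dots,x_N)$ put $M_N=\E\,\Theta_X(x_1)^q$.

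\begin{lemma}\label{lem:fill}
We have $M_N\le N^qe^{Ck}$ and, for $1\le\alpha\le48$,
\begin{equation}\label{eq:fill}
\E\int h_X^\alpha\,\Theta_X^q\,d\nu\le C\eps^\alpha\Big(1+\max_{N<N'\le2N}M_{N'}\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Change of measure.} Let $B$ be a union of $j\ge1$ cells and $s=bj$, so that $s\le N\nu(B)/8$. Let $Y$ consist of $s$ further independent points with law $\nu(\cdot\,|B)$, and let $Z$ consist of $N+s$ independent points with law $\nu$. For every symmetric function $\Psi\ge0$,
\begin{equation}\label{eq:com}
\E\big[1_{\{\#(X\cap B)\le s\}}\Psi(X\cup Y)\big]\le2^{-s}\,\E\Psi(Z).
\end{equation}
Indeed, $X\cup Y$ is distributed as $Z$ conditioned on its last $s$ points lying in $B$. By exchangeability the left side therefore equals
\[
\nu(B)^{-s}\binom{N+s}{s}^{-1}\E\Big[\binom{\#(Z\cap B)}{s}1_{\{\#(Z\cap B)\le2s\}}\Psi(Z)\Big],
\]
and $\binom{2s}s/\binom{N+s}s\le(2s/N)^s$. The same proof works with $N-1$ points in $X$ and the same $b$.

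\emph{The torus is bad.} Apply \eqref{eq:com} with $\Psi=1$ and sum over the possible unions of sparse cells. The torus is bad for $X^1$ with probability at most $2^{(1-b/2)(mk)^d}\le e^{-cN}$. With $\eta=|y|$ or $\eta=1$, as appropriate,
\[
\Theta_X(x)\le(1+h_X^*)\Big(\eta(x)+\sum_i\eta(x_i)\Big).
\]
Deleting $x_i$ can only increase $h^*$ and preserves badness, and $X^i$ is independent of $\eta(x_i)$. So Lemma~\ref{lem:crude} gives $M_N\le N^qe^{Ck}$. By Cauchy--Schwarz it also shows that a bad torus contributes at most $N^qe^{Ck-cN}\le C\eps^{48}$ to \eqref{eq:fill}.

Assume from now on that the torus is not bad. By \eqref{eq:upd}, each choice of $\Theta$ satisfies
\begin{equation}\label{eq:amp}
\Theta_X(x)\le\Theta_{X\cup Y}(x)+\sum_{z\in Y}\sqrt{h_X(x)h_X(z)}\,\Theta_{X\cup Y}(z).
\end{equation}

\emph{Points with $t_X(x)=0$.} Here $h_X(x)\le C\eps$ and $\Theta_X(x)\le C\Theta_{X+x}(x)$. The contribution is at most $C\eps^\alpha M_{N+1}$.

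\emph{Points with $t_X(x)>0$.} Let $Q$ be a bad block attaining $t_X(x)$ and let $\ell$ be its size, so that $\rho(x,Q)<\ell$. For $z\in Q$,
\[
t_X(z)\le t_X(x)+\rho(x,Q)+\sqrt{k\operatorname{diam}Q}\le C\ell.
\]
Hence $h_X\le\eps e^{C\ell}$ on $Q\cup\{x\}$. Let $B$ be the union of the $j>\ell^d/2$ sparse cells of $Q$. Then $\#(X\cap B)\le s=bj$ and $\eps s\le C\ell^d$. For any $s$ points $Y$ in $B$, use \eqref{eq:amp} first to add $Y$ and then to add $x$. With H\"older's inequality for the sum over $Y$, this gives
\[
h_X(x)^\alpha\Theta_X(x)^q\le\eps^\alpha e^{C\ell}\,\Psi_{x,Q}(X\cup Y),\qquad
\Psi_{x,Q}(Z)=\Theta_{Z+x}(x)^q+\eps\sum_{z\in Z\cap Q}\Theta_Z(z)^q .
\]
We sum over all possible pairs $(Q,B)$, average over $Y$, and apply \eqref{eq:com}. A block contains at most $2^{\ell^d}$ sets $B$, so the contribution is at most
\begin{equation}\label{eq:sum}
\eps^\alpha\sum_{\ell\le mk}e^{C\ell}2^{(1-b/2)\ell^d}\sum_{j\le\ell^d}\int\sum_{Q:\ \ell(Q)=\ell,\ \rho(x,Q)<\ell}\E\Psi_{x,Q}(Z)\,d\nu(x),
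\end{equation}
where $Z$ has $N+bj<2N$ points.

For each $x$ the inner sum has at most $C\ell^{2d}$ terms. Each block occurs for a set of $x$ of measure at most $C\ell^{2d}k^{-d}$, and each point of $Z$ lies in at most $\ell^d$ blocks of size $\ell$. Since $\eps N\le Ck^d$, the integral is at most
\[
C\ell^{2d}M_{N+bj+1}+C\ell^{3d}M_{N+bj}.
\]
The remaining series in \eqref{eq:sum} is bounded by $C$ once $b$, or equivalently $N/n$, is large enough.
\end{proof}

\subsection{Weights and residuals}
We use the following form of the Efron--Stein inequality. Suppose $F$ is a function of independent variables and $F_i$ does not depend on the $i$th of them. Then, for $2\le q\le48$,
\begin{equation}\label{eq:ES}
\E|F-\E F|^q\le C\,\E\Big(\sum_i|F-F_i|^2\Big)^{q/2},
\end{equation}
with constant $1$ if $q=2$. To see this, write the martingale differences of $F$ as $\E[F-F_i|\mathcal F_i]-\E[F-F_i|\mathcal F_{i-1}]$. Then apply Burkholder's square function inequality~\cite{Bur} and Stein's inequality~\cite[Ch.~IV]{St}, which says that $(\xi_i)\mapsto(\E[\xi_i|\mathcal F_i])$ is bounded on $L_q(\ell_2)$ for any filtration.

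\begin{proposition}\label{prop:mom}
Let $2\le q\le48$, and let $(U,U^0)$ be $(N\lambda,\chi)$ or $(r,y)$. Then
\begin{equation}\label{eq:mom}
\E|U_X(x_1)-U^0(x_1)|^q+\E|U_{X^1}(x_1)-U^0(x_1)|^q\le C\eps\|U^0\|_{q,\nu}^q .
\end{equation}
In particular $M_N\le C$. Moreover $\E\|\A_X^{-1}\|_2^2\le C/N$.
\end{proposition}
\begin{proof}
Let $\|U^0\|_{q,\nu}=1$, and put $F=U_X(x_1)$, $G_i=U_{X^i}(x_i)$ and $J=\E[h_{X^1}(x_1)|G_1|^q]$. The matrix $H_{ij}=H_X(x_i,x_j)$ is an orthogonal projection, and $H_{11}\le\min\{1,h_{X^1}(x_1)\}$. By Lemma~\ref{lem:upd},
\[
U_{X^i}(x_1)-F=H_{1i}G_i .
\]
The case $i=1$ gives $\E|G_1-F|^q\le J$.

Next apply \eqref{eq:ES} conditionally on $x_1$. Since $\sum_iH_{1i}^2\le1$, Jensen's inequality and exchangeability yield
\[
\E\big|F-\E[F|x_1]\big|^q\le C\,\E\sum_iH_{1i}^2|G_i|^q=\frac CN\,\E\sum_{i,j}H_{ji}^2|G_i|^q=C\,\E\big[H_{11}|G_1|^q\big]\le CJ .
\]

Write $\bar F(x_1)=\E[F|x_1]$ and $\bar G(x_1)=\E[G_1|x_1]$. For both choices of $U$ we have $\bar G-U^0\in\cU$. We also have $P\bar F=PU^0$, because $\sum_i\lambda_X(x_i)\va(x_i)=\ve$ and $\sum_ir_X(x_i)\va(x_i)=0$. Hence $\bar G-U^0=P(\bar G-\bar F)$, and Lemma~\ref{lem:set}(c) gives $\|\bar G-U^0\|_{q,\nu}^q\le CJ$. Together, these estimates bound the left side of \eqref{eq:mom} by $CJ$.

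Lemma~\ref{lem:fill}, applied to $X^1$, gives $J\le C\eps(1+\max_{N\le N'\le2N}M_{N'})$. So for all $N$ above the threshold,
\[
M_N\le C_1+C_1\frac nN\max_{N\le N'\le2N}M_{N'} .
\]
If $C_1n/N\le2^{-49}$, then $j$ iterations give $M_N\le2C_1+2^{-49j}(2^jN)^{48}e^{Ck}$. Letting $j\to\infty$ we obtain $M_N\le2C_1$. Thus $J\le C\eps$, which proves \eqref{eq:mom}.

Finally, $\ve^T\A_X^{-1}\ve=\sum_i\lambda_X(x_i)^2$ for every $\ve$, so the case $q=2$ gives $\|\E\A_X^{-1}\|_2\le C/N$. Split $X$ into halves $X'$ and $X''$. Then $\A_X^{-1}\preceq\A_{X'}^{-1}$ and $\A_X^{-1}\preceq\A_{X''}^{-1}$, and by independence
\[
\E\operatorname{tr}\A_X^{-2}\le\operatorname{tr}\big(\E\A_{X'}^{-1}\,\E\A_{X''}^{-1}\big)\le C(n+1)/N^2\le C/N .
\]
\end{proof}

From now on $\chi=\sqrt w$. Write $u_1=N\lambda_X(x_1)$ and $r_1=r_{X^1}(x_1)$. Lemma~\ref{lem:upd} gives $T_X-T_{X^1}=u_1r_1/N$, so by \eqref{eq:ES} with $q=2$,
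\begin{equation}\label{eq:var}
N\Var T_X\le\E|u_1r_1|^2,\qquad N\Var(T_X-S_N)\le\E|u_1r_1-\chi(x_1)y(x_1)|^2 .
\end{equation}

\section{MCLS with trigonometric polynomials}\label{sec:F}
\subsection{Convergence and bias}
The right-hand sides of \eqref{eq:var} appear to require more than two moments of $g$. In case (F) translation invariance removes this requirement, and it also removes the bias.

\begin{theorem}\label{thm:F}
In case (F), let $N\ge C_0n$ and $f\in L_2$. Then $\E\hat I_N=I$,
\begin{equation}\label{eq:F}
\E|\hat I_N-I-S_N|^2\le C\frac nN\frac{\|g\|_2^2}N,\qquad\text{and}\qquad
\Big|\E|\hat I_N-I|^2-\frac{\|g\|_2^2}N\Big|\le C\frac nN\frac{\|g\|_2^2}N .
\end{equation}
Suppose in addition that $n=o(N)$ and that $\int_{|g|>\delta\sqrt N\|g\|_2}g^2=o(\|g\|_2^2)$ for every $\delta>0$. Then \eqref{eq:old} holds. It also holds with $\|g\|_2$ replaced by $\tilde\sigma$, where $\tilde\sigma^2=\frac1{N-n-1}\sum_i(f(x_i)-p(x_i))^2$.
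\end{theorem}
\begin{proof}
Since $|\lambda_X(x_i)|\le h^*_{X^i}$, Lemma~\ref{lem:crude} shows that $g\mapsto T_X$ is a bounded linear map into $L_2(\P)$. We extend it to complex $g$.

Take $g=y=e^{2\pi{\rm i}\gamma\cdot x}$ with $\|\gamma\|_1>k$. Translating all sample points by $\tau$ preserves their law and the quadrature weights, and multiplies $T_X$ and $S_N$ by $e^{2\pi{\rm i}\gamma\cdot\tau}$. Hence $\E T_X=0$, and the variables $T_X$ belonging to different $\gamma$ are orthogonal. The same holds for $T_X-S_N$. This proves unbiasedness and reduces \eqref{eq:F} to a single exponential.

Put $y_1=y(x_1)$, so that $|y_1|=1$, and write
\begin{equation}\label{eq:three}
u_1r_1-y_1=(u_1-1)y_1+(r_1-y_1)+(u_1-1)(r_1-y_1).
\end{equation}
Apply Proposition~\ref{prop:mom} to $\chi=1$ and to the real and imaginary parts of $y$. With $q=2$, the first two terms have mean square at most $C\eps$. With $q=4$ and Cauchy--Schwarz, so does the third. By \eqref{eq:var} this is the first bound in \eqref{eq:F}.

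Because $X^1$ is independent of $y_1$ and $\E y_1=0$,
\[
N\,\E\big[(T_X-S_N)\overline{S_N}\big]=\E\big[(u_1r_1-y_1)\bar y_1\big].
\]
Insert \eqref{eq:three}. The first term contributes nothing, as the weights sum to one. Neither does the second, as $r_{X^1}-y$ lies in the complex span of $\cV$ and is orthogonal to $y$. The third contributes at most $C\eps$ in modulus. Since $N\E|S_N|^2=1$, the second bound follows.

Now return to real $g$. If $n=o(N)$, then \eqref{eq:old} follows from \eqref{eq:F} and Lindeberg's theorem for $S_N$. The Lindeberg condition also gives $\sum_ig(x_i)^2/(N\|g\|_2^2)\to1$ in probability. By Pythagoras,
\[
\sum_ig(x_i)^2-\sum_ir_X(x_i)^2=\sum_i\big(g(x_i)-r_X(x_i)\big)^2,
\]
and by \eqref{eq:mom} this has mean at most $C\eps N\|g\|_2^2$. Hence $\tilde\sigma/\|g\|_2\to1$ in probability.
\end{proof}

Under these conditions the usual interval $\hat I_N\pm1.96\,\tilde\sigma/\sqrt N$ has asymptotic coverage $95\%$, without the factor $\kappa_2(\V)$ used in~\cite[\S5.4]{Nak}.

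\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
In case (F) with $N\ge C_0n$, there are integrands $f_N$ with $\|g\|_2=1$ and $\|g\|_\infty=\sqrt2$ such that $N\E|\hat I_N-I|^2\ge1+n/N$, and such that \eqref{eq:old} fails unless $n=o(N)$.
\end{proposition}
\begin{proof}
Write $\lambda_i=\lambda_X(x_i)$ and $v=\sum_{i=1}^N\sum_{j=1}^n\phi_j(x_i)\phi_j$. Since $\sum_{j\ge1}\phi_j^2\equiv n$, we have $\E v(x_1)=n$ and $\E v(x_1)^2=n(N+n-1)$. For $t=1/(N+n-1)$ this gives $\E(1-tv(x_1))^2=(N-1)t$. The rule is exact on $\cV$, so $\sum_i\lambda_i(1-tv(x_i))=1$. By the inequalities of Cauchy--Schwarz and Jensen,
\[
N\,\E\sum_i\lambda_i^2\ge\frac1{(N-1)t}>1+\frac nN .
\]

Let $f(x)=\sqrt2\cos(2\pi\gamma x^{(1)})$, where $x^{(1)}$ is the first coordinate and $\gamma>k$ is an integer. Let $\gamma\to\infty$ with $N$ fixed. By the Riemann--Lebesgue lemma, the law and the second moment of $\sqrt NT_X$ converge to those of
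\[
W_N=\sqrt{2N}\sum_i\lambda_i\cos(2\pi\xi_i),
\]
where the $\xi_i$ are uniform on $[0,1]$ and independent of each other and of $X$. We have $\E W_N^2>1+n/N$ and $\E W_N^4\le3\E(N\sum_i\lambda_i^2)^2\le3\E u_1^4\le C$. By uniform integrability, $W_N\to\mathcal N(0,1)$ forces $n/N\to0$. It remains to take $\gamma=\gamma_N$ so large that the second moment exceeds $1+n/N$ and the two laws are within L\'evy distance $1/N$.
\end{proof}

\subsection{Comparison, and the role of $\kappa_2(\V)$}
Table~\ref{tab} lists what the available results give in case (F).

\begin{table}[htbp]
\centering
\caption{Results for MCLS in case (F). The first three also cover other bases.}\label{tab}
\begin{tabular}{l|l|l}
&Range&Conclusion\\\hline
\cite{Nak}&$n$ fixed&limit \eqref{eq:old}\\
\cite{PS}&$n=o(\sqrt N)$&limit \eqref{eq:old}\\
\cite{MN}&$n\lesssim N/\log N$&error about $\sqrt{n/N}\,\|g\|_2$\\
Theorem~\ref{thm:F}&$n=o(N)$, sharp&limit \eqref{eq:old}\\
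Theorems~\ref{thm:F}, \ref{thm:prop}&$n\le N/C_0$&error $\asymp\|g\|_2/\sqrt N$, normal limit
\end{tabular}
\end{table}

The last two rows include a range in which conditioning is lost. Suppose $N=o(n\log n)$ and fix $R$. By the coupon collector argument, some cube of side $R/k$ is empty with probability tending to one. Let $D$ be the tensor Dirichlet kernel of degree $\lfloor k/(2d)\rfloor$ centered in that cube. Then $D$ and $D^2$ lie in $\cV$, and $\|D^2\|_2\ge c\|D\|_\infty\|D\|_2$. At every sample point, $D^2\le(C/R)\|D\|_\infty|D|$. Hence $\kappa_2(\V)\ge cR$, so $\kappa_2(\V)\to\infty$ in probability.

\section{MCLSA with polynomial approximation}\label{sec:L}
The results of this section do not use translation invariance, and hold for both (L) and (F).

\subsection{Variance}
\begin{theorem}\label{thm:L}
Let $N\ge C_0n$ and $f\in L_4$. Then
\[
\Var(\hat I_N-S_N)\le C\sqrt{\frac nN}\,\frac{\|g\|_4^2}N,\qquad |\E\hat I_N-I|\le C\frac nN\|g\|_2 .
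\]
If $n=o(N)$ and $\|g\|_4=O(\|g\|_2)$, then $\sqrt N(\hat I_N-\E\hat I_N)/\|\sqrt wg\|_2\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}
\begin{proof}
Since $w\le C$, we have $\|y\|_{4,\nu}\le C\|g\|_4$. At $x_1$ write $u_1r_1-\chi y=(u_1-\chi)r_1+\chi(r_1-y)$. By Proposition~\ref{prop:mom} with $q=4$, its mean square is at most $C\sqrt\eps\|y\|_{4,\nu}^2$. Now \eqref{eq:var} gives the first bound.

Next, $\E T_X=\E[u_1y(x_1)]$, while $\E[\lambda_{X^1}(x_1)y(x_1)]=0$ because $\lambda_{X^1}\in\cU$. By Lemma~\ref{lem:upd},
\[
|u_1-N\lambda_{X^1}(x_1)|\le h_{X^1}(x_1)\,|N\lambda_{X^1}(x_1)|.
\]
Lemma~\ref{lem:fill} with $\alpha=q=2$ and Proposition~\ref{prop:mom} bound the mean square of the right side by $C\eps^2$. Cauchy--Schwarz gives the second bound.

Finally, H\"older's inequality and $\int1/w=1$ give $\|g\|_2^3\le\|\sqrt wg\|_2\|g\|_4^2$. So the moment condition implies $\|g\|_4=O(\|\sqrt wg\|_2)$. Lyapunov's theorem then applies to $S_N$, and the first bound transfers the limit to $\hat I_N-\E\hat I_N$.
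\end{proof}

\subsection{Normality when $n/N$ does not tend to zero}
When $n\asymp N$, the error can no longer be replaced by $S_N$, as Proposition~\ref{prop:sharp} shows. We represent it instead as a martingale whose conditional variance is almost deterministic.

\begin{theorem}\label{thm:prop}
Let $N\to\infty$ with $N\ge C_0n$ and $\|g\|_4=O(\|g\|_2)$. Then the variance $s_N^2$ of $\sqrt N(\hat I_N-\E\hat I_N)/\|g\|_2$ is bounded, and the L\'evy distance between the law of this variable and $\mathcal N(0,s_N^2)$ tends to zero. In case (F),
\[
\frac{\hat I_N-I}{(\E|\hat I_N-I|^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}
\begin{proof}
The last claim follows from the first, since Theorem~\ref{thm:F} gives $\E\hat I_N=I$ and $s_N^2\ge1/2$ for large $C_0$. Let $\|g\|_2=1$.

\emph{Truncation.} By \eqref{eq:var}, H\"older's inequality and Proposition~\ref{prop:mom} with $q=3$ and $q=6$, every $y\perp\cU$ satisfies $N\Var T_X\le C\|y\|_{3,\nu}^2$. In particular $s_N$ is bounded. Let $y'=({\rm id}-P)(y1_{\{|y|\le R\}})$. By Lemma~\ref{lem:set}(c), $\|y'\|_{48,\nu}\le CR$ and $\|y-y'\|_{3,\nu}=O(R^{-1/3})$, uniformly in $N$. Since $T_X$ is linear in $y$ and $R$ is arbitrary, it suffices to prove the normal approximation for $\sqrt N(T_X-\E T_X)$ when $\|y\|_{48,\nu}\le1$.

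\emph{The martingale.} For a list $Z$ let
\[
\psi_Z(x)=N(T_{Z+x}-T_Z)=\frac{N\lambda_Z(x)r_Z(x)}{1+h_Z(x)}.
\]
Define the random functions $F_i=\E[\psi_{X^i}-\int\psi_{X^i}d\nu\,|\,x_1,\dots,x_{i-1}]$. The Doob decomposition of $T_X$ is
\[
\sqrt N(T_X-\E T_X)=N^{-1/2}\sum_iF_i(x_i).
\]
By Proposition~\ref{prop:mom} with $q=32$, we have $\E\int F_i^{16}d\nu\le C$, so the Lyapunov condition holds. The conditional variance is $N^{-1}\sum_i\|F_i\|_{2,\nu}^2$, and its mean is $N\Var T_X$. Along any subsequence on which this mean converges, the martingale central limit theorem~\cite[Cor.~3.1]{HH} gives the result, provided that
\begin{equation}\label{eq:goal}
\Var\|F_i\|_{2,\nu}^2\le CN^{-1/4}\qquad\text{for all }i .
\end{equation}

\emph{Second differences.} Fix $i$. Put $Z=X^i$, $u=N\lambda_Z$, $r=r_Z$ and $h=h_Z$. For $j\ne i$ put
\[
H_j=H_Z(\cdot,x_j),\quad \tilde u_j=N\lambda_{Z^j}(x_j),\quad \tilde r_j=r_{Z^j}(x_j),\quad \beta_j=1+h_{Z^j}(x_j),\quad \Delta_j=\psi_{Z^j}-\psi_Z .
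\]
Lemma~\ref{lem:upd} gives $(1+h+\beta_jH_j^2)\psi_{Z^j}=(u+H_j\tilde u_j)(r+H_j\tilde r_j)$, that is,
\begin{equation}\label{eq:second}
(1+h)\Delta_j=H_j(\tilde u_jr+\tilde r_ju)+H_j^2(\tilde u_j\tilde r_j-\beta_j\psi_{Z^j}).
\end{equation}
Let $\Xi=\max_j\max\{|\tilde u_j|,|\tilde r_j|,\beta_j\}$ and $\Phi=(1+|u|)(1+|r|)$. From $\sum_jH_j^2=h$ we get $|\psi_{Z^j}|\le\Xi^2\Phi$, and then
\[
\Delta_j^2\le C\,\Xi^6\Phi^2H_j^2/(1+h).
\]

Put $\mu=\|\A_Z^{-1}\|_2$. For every $v\in L_2(\nu)$,
\[
\sum_j\Big(\int vH_j\,d\nu\Big)^2\le\mu\|v\|_{2,\nu}^2,\qquad
\sum_j\Big(\int\frac{|v|H_j^2}{1+h}\,d\nu\Big)^2\le\mu\|v\|_{2,\nu}^2 .
\]
The first sum is the quadratic form of $\A_Z^{-1}$ at $\int v\va\,d\nu$, so the first bound is Bessel's inequality. The second follows from Cauchy--Schwarz, because $\int H_j^2d\nu=\va(x_j)^T\A_Z^{-2}\va(x_j)\le\mu$. Applying these bounds to \eqref{eq:second} and to the estimate for $\Delta_j^2$, we obtain
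\[
\sum_j\Big(\int F_i\Delta_j\,d\nu\Big)^2\le C\mu\,\Xi^6\int F_i^2\Phi^2d\nu,\qquad
\sum_j\|\Delta_j\|_{2,\nu}^4\le C\mu\,\Xi^{12}\int\Phi^4d\nu .
\]

For $j<i$, the function $F_i+\E[\Delta_j-\int\Delta_jd\nu\,|\,x_1,\dots,x_{i-1}]$ does not depend on $x_j$. We use its squared norm as the comparison variable in \eqref{eq:ES}. Since $\int F_i\,d\nu=0$, Jensen's inequality gives
\[
\Var\|F_i\|_{2,\nu}^2\le\E\sum_{j<i}\Big[8\Big(\int F_i\Delta_j\,d\nu\Big)^2+2\|\Delta_j\|_{2,\nu}^4\Big]
\le C\,\E\Big[\mu\,\Xi^{12}\int(F_i^4+\Phi^4)\,d\nu\Big].
\]
By Proposition~\ref{prop:mom}, $\E\mu^2\le C/N$ and $\E\int(F_i^{16}+\Phi^{16})d\nu\le C$. The same proposition with $q=48$, and Lemma~\ref{lem:fill} with $\Theta=1$ and $\alpha=48$, give $\E\,\Xi^{48}\le CN$. H\"older's inequality with exponents $2,4,4$ now yields \eqref{eq:goal}.
\end{proof}

\section{Relations to other Monte Carlo techniques}\label{sec:rel}
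\subsection{Control variates and regression}
For $w=1$, MCLS is the regression estimator with control variates $\phi_1,\dots,\phi_n$. Besides~\cite{PS}, there are finite-sample error bounds by Leluc, Portier and Segers~\cite{LPS}, and uniform bounds on the quadrature weights in~\cite{MN} and by B\v el\'ik, Narayan and Turnage~\cite{BNT}. All of these need at least logarithmic oversampling. Normal limits for regression with proportionally many covariates are known when the errors are essentially centered given the design~\cite{CJN}. That assumption fails here, since $g(x_i)$ is a function of the design point.

\subsection{Modified estimators and dependent points}
An error of order $\|g\|_2/\sqrt N$ can also be obtained by correcting the fit with a second, independent sample~\cite{Nak,MN}. Dependent sample points can remove the bias~\cite{DWH}, or the logarithmic factor in the sample size needed for approximation~\cite{CP,CD}. Theorem~\ref{thm:F} shows that for trigonometric polynomials in fixed dimension, plain MCLS has the optimal constant and no bias without either device.

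\subsection{Origins of the arguments}
Closing a moment bound through an Efron--Stein type inequality is a strategy from stochastic homogenization; see Gloria and Otto~\cite{GO}. The change of measure \eqref{eq:com} is a local modification argument of the kind used in percolation. The use of second differences to prove normality follows Chatterjee~\cite{Cha}. Lemma~\ref{lem:loc} rests on Yomdin's discrete Remez inequality~\cite{Yom}, and is related to Kovrijkine's proof of the Logvinenko--Sereda theorem~\cite{Kov}.

\section{Discussion and future directions}\label{sec:disc}
The condition number records the worst gap in the sample. The integration error averages over all gaps, and for this reason the fluctuations of MCLS keep their Monte Carlo size at a fixed oversampling ratio.

Our results have three limitations. First, $C_0$ is very large and grows rapidly with $d$, so the particular ratio $N/n=10$ is not certified. Second, in case (L) our bias bound is negligible only for $n=o(\sqrt N)$. Beyond that range the limit theorems for (L) concern $\hat I_N-\E\hat I_N$, and we do not claim confidence intervals for $I$. Third, we have not identified the limit of $s_N^2$ when $n/N$ converges to a positive number.

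\appendix
\section{Polynomial inequalities}\label{app}
\subsection{Proof of Lemma~\ref{lem:set}}\label{app:set}
In case (F), parts (a) and (b) are trivial. The projection $P$ is the product of the $2^d$ Fourier projections onto the half-spaces $\sum_j\pm\gamma_j\le k$. After a unimodular change of variables each acts on one variable only, so (c) follows from M.~Riesz's theorem.

In case (L), Lebesgue measure on $\Omega$ lifts to the density $\omega(\theta)=\prod_j\frac\pi2|\sin2\pi\theta_j|$, and $\nu$ has density $\omega/w$. The sum of the squares of the first $l$ normalized Legendre polynomials at $\cos\vartheta$ is comparable to $l/(|\sin\vartheta|+1/l)$~\cite{Nev}. The space $\cV$ lies between the tensor product spaces of degrees $\lfloor k/d\rfloor$ and $k$. Hence
\[
w(\theta)\asymp\prod_j\big(|\sin2\pi\theta_j|+1/k\big).
\]
This gives (a) and $\omega/w\le C$. On at least half of any interval of length $1/(mk)$ we have $|\sin2\pi\theta|\ge c/(mk)$, and (b) follows.

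For (c) we use two known results, valid for $1<q<\infty$.
\begin{itemize}
\item The map that sends the orthonormal Legendre functions $c_j\sqrt{\sin\vartheta}\,P_j(\cos\vartheta)$ to the orthonormal cosines is an isomorphism of $L_q(0,\pi)$ (Askey~\cite{Ask}).
\item Trigonometric polynomials $p$ of degree at most $k$ satisfy $\int|p|^q(|\sin\vartheta|+1/k)^{q/2}\le C_q\int|p|^q|\sin\vartheta|^{q/2}$ (Mastroianni and Totik~\cite{MT}, for the doubling weight $|\sin\vartheta|^{q/2}$).
\end{itemize}
By the first result in each variable, and by case (F), the orthogonal projection of $L_2(d\theta)$ onto $\sqrt\omega\,\cV$ is bounded on $L_q(d\theta)$ uniformly in $k$. If $PF=\sqrt wp$, this projection maps $F\sqrt{\omega/w}$ to $\sqrt\omega p$. Using the second result in each variable, and then $\omega/w\le C$ and $q\ge2$, we get
\[
\|\sqrt wp\|_{q,\nu}\le C\|\sqrt\omega p\|_{L_q(d\theta)}\le C\|F\sqrt{\omega/w}\|_{L_q(d\theta)}\le C\|F\|_{q,\nu}.
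\]
Interpolation between $q=2$ and $q=48$ makes the constant uniform. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:loc}}\label{app:loc}
We begin with a form of Yomdin's inequality~\cite{Yom}. There is $c_0=c_0(d)>0$ with the following property. If a set $Z$ meets at least half of the $\ell^d$ cells of a cube $Q\subset\mathbb R^d$, and $p_0$ is a real algebraic polynomial of degree at most $c_0\ell$, then
\begin{equation}\label{eq:remez}
\sup_Q|p_0|\le e^\ell\sup_Z|p_0| .
\end{equation}
To check this, scale the cells to side one and take $\tau>\sup_Z|p_0|$. By Wongkew's theorem~\cite{Won}, the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree $D$ has volume at most $C\sum_{j=1}^d(D\delta)^jR^{d-j}$ in a ball of radius $R$. So for small $c_0$, at most $\ell^d/4$ cells meet $\{p_0^2=\tau^2\}$. The set $E=Q\cap\{|p_0|<\tau\}$ therefore contains at least $\ell^d/4$ whole cells. The Brudnyi--Ganzburg inequality~\cite{BG} states that $\sup_Q|p_0|\le(4d|Q|/|E|)^{\deg p_0}\sup_E|p_0|$. This gives \eqref{eq:remez} if $(16d)^{c_0}\le e$.

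Fix $x$ and write $t=t_X(x)$ and $\rho(z)=\sqrt{k|x-z|}$. Let $p\in\cV$ satisfy $\sum_{z\in X}w(z)p(z)^2=1$, and let $x_*$ maximize $\sqrt w|p|e^{-2\rho}$. Regard $p$ as a periodic function on $\mathbb R^d$. By maximality and Lemma~\ref{lem:set}(a),
\begin{equation}\label{eq:growth}
|p(z)|\le C|p(x_*)|\exp\big(C\sqrt{k|z-x_*|}\big),\qquad z\in\mathbb R^d,
\end{equation}
with $C$ independent of $m$. Let $Q$ be a block containing $x_*$, of size $\ell=\min\{mk,\lfloor t+\rho(x_*)\rfloor+1\}$. It is not bad, since either it is the torus or $\ell-\rho(x,Q)>t$. We lift it to a cube in $\mathbb R^d$.

For $z\in Q$, the function $F(\zeta)=p(x_*+\zeta(z-x_*))$ is an exponential sum with real frequencies of size at most $\sigma=2\pi d\ell/m$. By \eqref{eq:growth}, $|F(\zeta)|\le C|p(x_*)|e^{\delta\sqrt{|\zeta|}}$ for real $\zeta$, where $\delta=C\sqrt{\ell/m}$. The function
\[
F(\zeta)\exp\big({\rm i}\sigma\zeta-\delta\sqrt{-2{\rm i}\zeta}\big)
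\]
is bounded and analytic in the upper half-plane. Its modulus is at most $C|p(x_*)|$ on the real axis, and hence throughout the half-plane. The lower half-plane is treated symmetrically. Thus $|F|\le e^{C_2\ell}|p(x_*)|$ on the circle $|\zeta|=m$, with $C_2$ independent of $m$.

Let $p_0$ be the Taylor polynomial of $p$ at $x_*$ of total degree $\lfloor c_0\ell\rfloor$. By Cauchy's estimates, if $m=m(d)$ is large enough,
\[
\sup_Q|p-p_0|\le2m^{-c_0\ell}e^{C_2\ell}|p(x_*)|\le\tfrac12e^{-\ell}|p(x_*)| .
\]
Each cell of $Q$ that is not sparse contains a sample point with $wp^2\le1/b$. Let $Z$ be the set of these points. By \eqref{eq:remez},
\[
|p(x_*)|=|p_0(x_*)|\le e^\ell\max_Z|p|+\tfrac12|p(x_*)| .
\]
Lemma~\ref{lem:set}(a) gives $\sqrt{w(x_*)}\max_Z|p|\le C\ell^{d/2}b^{-1/2}$. Therefore
\[
\sqrt{w(x)}\,|p(x)|\le\sqrt{w(x_*)}\,|p(x_*)|e^{-2\rho(x_*)}\le Cb^{-1/2}e^{2\ell-2\rho(x_*)}\le Cb^{-1/2}e^{2t}.
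\]
Squaring and maximizing over $p$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:crude}}\label{app:crude}
The modulus of a nonzero univariate trigonometric polynomial $p$ of degree at most $k$ is a constant times a product of at most $2k$ factors $|e^{2\pi{\rm i}\theta}-\zeta|$. Each factor lies between $(1+|\zeta|)|\sin\pi(\theta-\theta_\zeta)|$ and $1+|\zeta|$, where $2\pi\theta_\zeta=\arg\zeta$. H\"older's inequality gives $\int|p|^{-1/(4k)}\le C\|p\|_\infty^{-1/(4k)}$. Integrating one variable at a time extends this to $d$ variables. Hence
\[
\nu\{|p|\le\|p\|_\infty/\tau\}\le C\tau^{-1/(4k)}\qquad\text{for }0\ne p\in\cV .
\]

Choose $n+1$ sample points maximizing $|\det(\phi_j(x_i))|$, and let $L_0,\dots,L_n\in\cV$ be their Lagrange basis. By Cramer's rule, $|L_j|\le1$ at every sample point. Put $\Lambda=\max_j\|L_j\|_\infty$. Interpolation at the chosen points and Lemma~\ref{lem:set}(a) give $h_X^*\le Ck^{2d}\Lambda^2$.

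If $\|L_j\|_\infty>\tau\ge1$, the other $N-n-1$ points all lie in $\{|L_j|\le\|L_j\|_\infty/\tau\}$, a set determined by the chosen points. A union bound over the choices gives, for $N\ge2(n+1)$,
\[
\P(\Lambda>\tau)\le(n+1)\binom N{n+1}\big(C\tau^{-1/(4k)}\big)^{N-n-1}\le\big(e^{Ck}/\tau\big)^{N/(8k)} .
\]
If $N/(8k)\ge385$, it follows that $\E\Lambda^{384}\le e^{Ck}$, which proves the lemma. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Ask} R.~Askey. A transplantation theorem for Jacobi series. {\em Illinois J. Math.}, 13, 1969.
\bibitem{BNT} F.~B\v el\'ik, A.~Narayan, and J.~Turnage. Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares. arXiv:2609.09506, 2026.
\bibitem{BG} Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in $n$ variables. {\em Math. USSR Izv.}, 7, 1973.
\bibitem{Bur} D.~L. Burkholder. Martingale transforms. {\em Ann. Math. Statist.}, 37, 1966.
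\bibitem{CJN} M.~D. Cattaneo, M.~Jansson, and W.~K. Newey. Inference in linear regression models with many covariates and heteroscedasticity. {\em J. Amer. Statist. Assoc.}, 113, 2018.
\bibitem{Cha} S.~Chatterjee. A new method of normal approximation. {\em Ann. Probab.}, 36, 2008.
\bibitem{CP} X.~Chen and E.~Price. Active regression via linear-sample sparsification. arXiv:1711.10051, 2017.
\bibitem{CD} A.~Chkifa and M.~Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
\bibitem{CM} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. {\em SMAI J. Comput. Math.}, 3, 2017.
\bibitem{DWH} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. arXiv:1907.03411, 2019.
\bibitem{GO} A.~Gloria and F.~Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. {\em Ann. Probab.}, 39, 2011.
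\bibitem{HH} P.~Hall and C.~C. Heyde. {\em Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Kov} O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. {\em Proc. Amer. Math. Soc.}, 129, 2001.
\bibitem{LPS} R.~Leluc, F.~Portier, and J.~Segers. Control variate selection for Monte Carlo integration. arXiv:1906.10920, 2019.
\bibitem{MT} G.~Mastroianni and V.~Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. {\em Constr. Approx.}, 16, 2000.
\bibitem{MN} G.~Migliorati and F.~Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. {\em J. Approx. Theory}, 275, 2022. arXiv:1812.07761.
\bibitem{Nak} Y.~Nakatsukasa. Approximate and integrate: Variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492, 2018.
\bibitem{Nev} P.~Nevai. Orthogonal polynomials. {\em Mem. Amer. Math. Soc.}, no.~213, 1979.
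\bibitem{PS} F.~Portier and J.~Segers. Monte Carlo integration with a growing number of control variates. {\em J. Appl. Probab.}, 56, 2019. arXiv:1801.01797.
\bibitem{St} E.~M. Stein. {\em Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{Won} R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. {\em Pacific J. Math.}, 159, 1993.
\bibitem{Yom} Y.~Yomdin. Remez-type inequality for discrete sets. {\em Israel J. Math.}, 186, 2011. arXiv:0911.1937.
\end{thebibliography}
\end{document}
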